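# A short proof of the discrete-time characterization of continuous time Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous time Bayesian network that is inspected at separate time points can have dependences that its unrolled graph does not show. Liu, Hommersom, van der Heijden and Lucas showed that these dependences are all captured by an acyclic graph with hidden nodes, and they described that graph explicitly. We give a short proof of both results in their setting: finitely many variables with finite domains, each depending on its own state, and a finite set of time points containing 0. The proof needs one lemma about walks, one limit of stochastic matrices and one separating set. It replaces the theory of ancestral graphs and the five-case analysis of the original proof, and assumes only two standard facts about d-separation.

*Keywords:* Continuous time Bayesian networks; Hybrid time Bayesian networks; d-separation

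## 1. Introduction

Processes that evolve continuously are usually measured only now and then. Between two measurements their variables keep influencing each other, and a probabilistic model of the measurements has to account for this unseen interaction.

Continuous time Bayesian networks (CTBNs) describe such processes by a directed graph and local transition rates [2]. They also form the continuous part of the hybrid time Bayesian networks of Liu, Hommersom, van der Heijden and Lucas [1]. To make ordinary inference algorithms applicable, these authors associate a *representative Bayesian network* with a CTBN and a finite set of time points. Their main result has two parts. Every d-separation between the time-indexed variables in the representative graph is a conditional independence of the CTBN [1, Theorem 2]. Moreover, the graph can be read off from the initial graph and the ancestor relation of the CTBN [1, Theorem 3].

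The proof in [1] is the only earlier one known to us. It argues from the generative semantics that each dependence appears on some finer time grid, and then merges these grids. The extra time points are removed with the marginalization theorem for ancestral graphs [3, Theorem 4.18]. Finally, the resulting graph is identified by distinguishing five cases.

In this paper, we prove both parts from one elementary observation: an open walk on a finer grid can be shortened to an open walk in the explicit graph. As in [1], there are finitely many variables, their domains are finite, and the time points include 0. The transition graph may be cyclic, and rates and initial probabilities may be zero. No result of [1] or [3] is used.

Section 2 illustrates the problem and Section 3 sets up notation. The results are stated in Section 4 and compared with earlier work in Section 5. Complete proofs are in Appendix A.

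## 2. Motivating example

We borrow the continuous part of the heart failure model of [1]. A heart attack (HA) causes loss of heart tissue (LHT), which raises the troponin level (TROP):

$$\mathrm{HA}\to\mathrm{LHT}\to\mathrm{TROP}.$$

Suppose that a patient is examined at times 0 and 1. Unrolling this graph over two slices gives no arc from $\mathrm{HA}_0$ to $\mathrm{TROP}_1$, and no arcs inside the second slice. If a slice is inserted at time $1/2$, however, we find the connections

$$\mathrm{HA}_0\to\mathrm{LHT}_{1/2}\to\mathrm{TROP}_1
\qquad\text{and}\qquad
\mathrm{HA}_1\leftarrow\mathrm{HA}_{1/2}\to\mathrm{LHT}_1 .$$

No observation at time 0 or 1 blocks them. A graph for the two examinations can record the first by an arc and the second by a hidden common parent. We will see that these two shapes are the only ones that matter, however many slices are inserted.

## 3. Preliminaries

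### 3.1. Bayesian networks

In a directed graph, every node counts as its own ancestor and descendant. A *walk* is a sequence of consecutive arcs, each traversed in either direction, in which nodes and arcs may be repeated. A *path* is a walk without repeated nodes. An interior occurrence of a node on a walk is a *collider* if both adjacent arcs point to it, and a *non-collider* otherwise.

Let $G$ be an acyclic directed graph and $\mathbf Z$ a set of nodes. Distinct nodes $u,v\notin\mathbf Z$ are *d-connected* given $\mathbf Z$ if there is a path between them on which every collider has a descendant in $\mathbf Z$ and no non-collider is in $\mathbf Z$. For pairwise disjoint sets, $\mathbf X\perp\!\!\!\perp_G\mathbf Y\mid\mathbf Z$ means that no node of $\mathbf X$ is d-connected to a node of $\mathbf Y$ given $\mathbf Z$.

Call a walk *open* given $\mathbf Z$ if all its colliders are in $\mathbf Z$ and all its non-colliders are outside $\mathbf Z$. We use two standard facts.

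* **(F1)** Distinct nodes outside $\mathbf Z$ are d-connected given $\mathbf Z$ if and only if there is an open walk between them [4,5]; see also [6, Section 4.3].
* **(F2)** If $P$ is the distribution of a Bayesian network with graph $G$, then $\mathbf X\perp\!\!\!\perp_G\mathbf Y\mid\mathbf Z$ implies the conditional independence $\mathbf X\perp\!\!\!\perp_P\mathbf Y\mid\mathbf Z$ [7, Chapter 3].

### 3.2. Continuous time Bayesian networks

Let $\mathbf V$ be a finite set of variables with finite domains. A CTBN on $\mathbf V$ consists of an initial Bayesian network with graph $G_0$, a directed transition graph $G_\to$, and conditional intensity matrices. The rates of a variable depend on its own state, so we regard $G_\to$ as having a loop $X\to X$ at every node.

For a joint state $\sigma$, let $q_X(\sigma,\cdot)$ be the row of the conditional intensity matrix of $X$ that $\sigma$ selects. This row sums to zero, is non-negative except at $\sigma_X$, and depends on $\sigma$ only through the parents of $X$ in $G_\to$. With $\delta$ denoting the Kronecker delta, the joint intensity matrix is

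$$Q(\sigma,\tau)=\sum_{X\in\mathbf V}q_X(\sigma,\tau_X)\prod_{Y\ne X}\delta(\sigma_Y,\tau_Y).\tag{1}$$

A *time set* is a finite subset of $[0,\infty)$ containing 0. We fix a CTBN and a time set $\mathbf B$, and write $s(\beta)$ for the successor of $\beta$ in $\mathbf B$. The variables $\mathbf V_{\mathbf B}=\{X_\beta : X\in\mathbf V,\ \beta\in\mathbf B\}$ have the distribution

$$P\big((\sigma^\beta)_{\beta\in\mathbf B}\big)=P(\sigma^0)\prod_{\beta\in\mathbf B\setminus\{\max\mathbf B\}}e^{(s(\beta)-\beta)Q}\big(\sigma^\beta,\sigma^{s(\beta)}\big).\tag{2}$$

## 4. Discrete-time characterization

### 4.1. Structural discretization

We first recall Definitions 5.1 and 5.2 of [1].

**Definition 4.1** *(Causal graph).* For a time set $\mathbf\Gamma$, the *causal graph* $G_{\mathbf\Gamma}$ has nodes $\mathbf V_{\mathbf\Gamma}$. Its arcs are $X_0\to Y_0$ for each $X\to Y$ in $G_0$, and $X_\gamma\to Y_{\gamma'}$ for each $X\to Y$ in $G_\to$ and all consecutive $\gamma<\gamma'$ in $\mathbf\Gamma$.

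**Definition 4.2** *(Representative graph).* Call distinct $u,v\in\mathbf V_{\mathbf B}$ *inseparable* if there is a time set $\mathbf\Gamma\supseteq\mathbf B$ such that they are d-connected in $G_{\mathbf\Gamma}$ given every $\mathbf Z\subseteq\mathbf V_{\mathbf B}\setminus\{u,v\}$. The *representative graph* consists of the nodes $\mathbf V_{\mathbf B}$ and, for each inseparable pair:

* the arc of $G_0$ between them, if both are at time 0 and there is such an arc;
* an arc from the earlier to the later node, if their times are consecutive in $\mathbf B$;
* a new hidden node with an arc to each, if they are at the same positive time.

This definition quantifies over infinitely many graphs. The next one, which is the construction in [1, Theorem 3], refers to $G_0$ and $G_\to$ only.

**Definition 4.3** *(Explicit graph).* The acyclic graph $R$ consists of the nodes $\mathbf V_{\mathbf B}$ together with:

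* (a) an arc $X_0\to Y_0$ for each $X\to Y$ in $G_0$;
* (b) an arc $X_\beta\to Y_{s(\beta)}$ for each $\beta\in\mathbf B\setminus\{\max\mathbf B\}$, whenever $X$ is an ancestor of $Y$ in $G_\to$;
* (c) a hidden node $H^{XY}_\beta$ with arcs $X_\beta\leftarrow H^{XY}_\beta\to Y_\beta$ for each $\beta\in\mathbf B\setminus\{0\}$ and each unordered pair $X\ne Y$ with a common ancestor in $G_\to$.

Having a common ancestor is the same as being d-connected given $\varnothing$, which is how [1] phrases (c).

Rule (b) includes the cases $X=Y$ and $\beta=0$. The first is implicit in [1]. The second is omitted from the index range printed in [1, Theorem 3], although Definition 5.2 and Table 1 of that paper include it. Both are necessary, as is shown by a single variable that keeps its random initial value.

**Example 4.1.** For the model of Section 2 with $\mathbf B=\{0,1\}$, the graph $R$ has six arcs between the slices and three hidden nodes. On the grid $\{0,1/2,1\}$, the walk

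$$\mathrm{HA}_1\leftarrow\mathrm{HA}_{1/2}\to\mathrm{LHT}_1\leftarrow\mathrm{LHT}_{1/2}\leftarrow\mathrm{LHT}_0$$

is open given $\{\mathrm{LHT}_1\}$. Cutting it at $\mathrm{LHT}_1$ and shortening both pieces gives the open walk

$$\mathrm{HA}_1\leftarrow H_1^{\mathrm{HA},\mathrm{LHT}}\to\mathrm{LHT}_1\leftarrow\mathrm{LHT}_0$$

in $R$.

### 4.2. Main results

The shortening in the example is always possible, because an open walk has no colliders at the inserted time points.

**Lemma 1.** *Let $\mathbf\Gamma\supseteq\mathbf B$ be a time set and $\mathbf Z\subseteq\mathbf V_{\mathbf B}$. If two nodes of $\mathbf V_{\mathbf B}\setminus\mathbf Z$ are d-connected given $\mathbf Z$ in $G_{\mathbf\Gamma}$, then they are d-connected given $\mathbf Z$ in $R$.*

The distribution (2) is a limit of marginals of Bayesian networks on causal graphs. Together with the lemma, this gives the independence property.

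**Theorem 2.** *Consider a CTBN with finitely many variables and finite domains, and a time set $\mathbf B$. For all pairwise disjoint $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V_{\mathbf B}$,*

$$\mathbf X\perp\!\!\!\perp_R\mathbf Y\mid\mathbf Z\quad\Longrightarrow\quad\mathbf X\perp\!\!\!\perp_P\mathbf Y\mid\mathbf Z.$$

The lemma also lets us separate a pair of nodes in all causal graphs at once, by separating it in $R$. This identifies the inseparable pairs.

**Theorem 3.** *Under the same assumptions, the representative graph is $R$.*

Theorem 3 is [1, Theorem 3]. In view of it, Theorem 2 with single nodes for $\mathbf X$ and $\mathbf Y$ is [1, Theorem 2].

## 5. Discussion

We have derived both parts of the characterization from Lemma 1. The simplification comes from starting with the explicit graph and describing d-connection by walks. Each grid is compared directly with $R$, so grids need not be compared with each other or merged, and no ancestral graphs are needed. The three non-adjacency cases (iii)–(v) in the proof of [1, Theorem 3], each with its own conditioning set, are replaced by one choice: the non-hidden parents of the later node. The limit in the proof of Theorem 2 replaces the informal argument for [1, Lemma 1]. That argument takes its grid from the event times of the process, which are random, whereas our grids are fixed.

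The individual tools are known. Approximating a CTBN by dynamic Bayesian networks with a small time step is standard; see, for example, Cohn et al. [8]. It is classical that conditional independence on a finite space survives limits [7, Chapter 3]. Shortening walks through unobserved nodes is the idea behind latent projection, which goes back to Verma and Pearl [9] and is treated with walks by Koster [10] and Zhao [6]. Our separating set adapts the familiar separation of non-adjacent nodes by a parent set. What we add is the observation that these elementary steps suffice for the whole characterization.

The closest graphical construction is that for undersampled discrete-time series, due to Danks and Plis [11] and used by Hyttinen et al. [12]. There, too, directed paths become arcs and common causes become connections within a slice. Independences between histories of continuous-time finite-state processes are studied by Didelez [13] and Niemiro [14]. For stochastic differential equations, Boeken and Mooij discuss subsampling [15] and prove Markov properties for sample paths [16].

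A limitation of the characterization is that it concerns independences only. It cannot be proved by assigning parameters to $R$, since $P$ need not be the marginal of any Bayesian network on $R$. This is an instance of the known triangle obstruction [17,18].

To see it, take binary variables with arcs $Y\leftarrow X\to W$, all starting at 0, and let $\mathbf B=\{0,1\}$. Let $X$ jump to 1 at rate $\ln 2$, let $Y$ and $W$ jump to 1 at rate $\lambda$ while $X=1$, and allow no other jumps. At time 1 each variable equals 1 with probability at most $1/2$, and the probability that all three do tends to $1/2$ as $\lambda\to\infty$. In a network on $R$ with marginal $P$, this last probability would be

$$\mathbb E\,[f(H,H')\,g(H,H'')\,h(H',H'')],$$

where $H,H',H''$ are independent and $f,g,h$ take values in $[0,1]$ and have means at most $1/2$. Two applications of the Cauchy–Schwarz inequality bound it by $\|f\|_2\|g\|_2\|h\|_2\le 2^{-3/2}<1/2$. Fitting parameters to $R$, as in [1, Section 5.2], is therefore in general an approximation.

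## Appendix A. Proofs

Let $\mathbf\Gamma_n\supseteq\mathbf B$ be the time set obtained by dividing every interval $[\beta,s(\beta)]$ into $n$ equal steps.

**Proof of Lemma 1.** For this proof, allow $X=Y$ in rule (c). The added nodes $H^{XX}_\beta$ have one child and no other neighbor. They lie on no path between other nodes, so they do not affect d-connection.

By (F1), there is an open walk in $G_{\mathbf\Gamma}$ between the two given nodes. Cut it into pieces at every visit to $\mathbf V_{\mathbf B}$. An arc inside slice 0 is a piece by itself and belongs to $R$ by (a); keep it. In every other piece, each arc points from one time of $\mathbf\Gamma$ to the next, so no time of $\mathbf B$ can be skipped. The interior nodes of a piece lie outside $\mathbf V_{\mathbf B}$, hence outside $\mathbf Z$, and so they are non-colliders. Up to reversal, the piece therefore has one of the forms

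$$X_\beta\to\cdots\to Y_{s(\beta)}
\qquad\text{or}\qquad
X_\beta\leftarrow\cdots\leftarrow W_\gamma\to\cdots\to Y_\beta ,$$

where in the second form $\beta$ is the first time of $\mathbf B$ after $\gamma$.

In the first form, $X$ is an ancestor of $Y$ in $G_\to$, and we replace the piece by the arc $X_\beta\to Y_{s(\beta)}$ from (b). In the second, $W$ is a common ancestor of $X$ and $Y$, and we replace the piece by $X_\beta\leftarrow H^{XY}_\beta\to Y_\beta$ from (c).

These replacements preserve the direction of the arcs at both ends of each piece. Thus every visit to $\mathbf V_{\mathbf B}$ keeps its status as a collider or non-collider. The hidden nodes are non-colliders outside $\mathbf Z$. The new walk is open in $R$, and (F1) completes the proof. □

**Proof of Theorem 2.** Define

$$K_h(\sigma,\tau)=\prod_{X\in\mathbf V}\big(\delta(\sigma_X,\tau_X)+h\,q_X(\sigma,\tau_X)\big).$$

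For small $h>0$, the factor for $X$ is a probability distribution in $\tau_X$ that depends on $\sigma$ only through the parents of $X$ in $G_\to$. For large $n$, we thus obtain a Bayesian network with graph $G_{\mathbf\Gamma_n}$ by starting with the initial network and using $K_h$ for each step of length $h$. Let $P_n$ be its marginal on $\mathbf V_{\mathbf B}$. It is given by (2) with each $e^{tQ}$ replaced by $(K_{t/n})^n$.

Expanding the product and comparing with (1) gives $K_h=I+hQ+O(h^2)$. Hence

$$(K_{t/n})^n=\big(I+tQ/n+O(n^{-2})\big)^n\longrightarrow e^{tQ},$$

and so $P_n\to P$.

Now suppose $\mathbf X\perp\!\!\!\perp_R\mathbf Y\mid\mathbf Z$. By Lemma 1, the same separation holds in every $G_{\mathbf\Gamma_n}$. By (F2), for large $n$ and all values $\mathbf x,\mathbf y,\mathbf z$,

$$P_n(\mathbf x,\mathbf y,\mathbf z)\,P_n(\mathbf z)=P_n(\mathbf x,\mathbf z)\,P_n(\mathbf y,\mathbf z).$$

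Letting $n\to\infty$ gives the same identity for $P$, which is the required independence. □

**Proof of Theorem 3.** Call distinct $u,v\in\mathbf V_{\mathbf B}$ *joined* if they are adjacent in $R$ or share a hidden parent in $R$. It suffices to show that the joined pairs are exactly the inseparable pairs, since Definition 4.2 then yields precisely (a)–(c).

*Joined pairs are inseparable.* Take $n=|\mathbf V|$. In $G_\to$, a node reaches each of its descendants by a directed walk of any prescribed length at least $n-1$: pad a directed path with loops. Consequently, $G_{\mathbf\Gamma_n}$ connects

* a pair from (a) by its arc;
* a pair from (b) by a directed walk of length $n$;
* a pair from (c) by two directed walks of length $n-1$ that start at the same copy of a common ancestor.

The resulting walk has no collider and no interior node in $\mathbf V_{\mathbf B}$. It is therefore open given every $\mathbf Z\subseteq\mathbf V_{\mathbf B}\setminus\{u,v\}$.

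*Other pairs are not.* Suppose $u$ and $v$ are not joined. Name them so that $u$ is not later than $v$ and, if both are at time 0, so that $u$ is not a descendant of $v$. Working in $R$, let $\mathbf Z$ be the set of non-hidden parents of $v$. Then $u\notin\mathbf Z$. Let $\mathbf D$ consist of all descendants of $v$ and of its hidden parents.

The set $\mathbf D$ contains neither $u$ nor a node of $\mathbf Z$. If $v$ is at time 0, it has no hidden parents, and this follows from the naming and acyclicity. Otherwise, every non-hidden node of $\mathbf D$ is $v$, shares a hidden parent with $v$, or is later than $v$. None of these applies to $u$ or to a node of $\mathbf Z$.

Suppose a walk from $v$ to $u$ is open given $\mathbf Z$. It cannot first step to a node of $\mathbf Z$, since that node would be a non-collider. So it begins with $v\to w$ or with $v\leftarrow H\to w$ for a hidden node $H$. Either way, it arrives at a node $w\in\mathbf D$ in the direction of an arc. Since $w\ne u$, the walk continues. Since $w\notin\mathbf Z$, it continues along an outgoing arc, and thus again arrives in $\mathbf D$ in the direction of an arc. By induction it never ends, a contradiction.

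Hence $\mathbf Z$ separates $u$ from $v$ in $R$. By Lemma 1, it does so in every $G_{\mathbf\Gamma}$ with $\mathbf\Gamma\supseteq\mathbf B$. □

## References

[1] M. Liu, A. Hommersom, M. van der Heijden, P.J.F. Lucas, Hybrid time Bayesian networks, Int. J. Approx. Reason. 80 (2017) 460–474.

[2] U. Nodelman, C.R. Shelton, D. Koller, Continuous time Bayesian networks, in: Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence, 2002, pp. 378–387.

[3] T. Richardson, P. Spirtes, Ancestral graph Markov models, Ann. Stat. 30 (2002) 962–1030.

[4] M. Studený, Bayesian networks from the point of view of chain graphs, in: Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence, 1998, pp. 496–503.

[5] R.D. Shachter, Bayes-ball: the rational pastime, in: Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence, 1998, pp. 480–487.

[6] Q. Zhao, A matrix algebra for graphical statistical models, arXiv:2407.15744, 2024.

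[7] S.L. Lauritzen, Graphical Models, Oxford University Press, 1996.

[8] I. Cohn, T. El-Hay, N. Friedman, R. Kupferman, Mean field variational approximation for continuous-time Bayesian networks, J. Mach. Learn. Res. 11 (2010) 2745–2783.

[9] T. Verma, J. Pearl, Equivalence and synthesis of causal models, in: Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence, 1990.

[10] J.T.A. Koster, Marginalizing and conditioning in graphical models, Bernoulli 8 (2002) 817–840.

[11] D. Danks, S. Plis, Learning causal structure from undersampled time series, in: NIPS 2013 Workshop on Causality, 2013.

[12] A. Hyttinen, S. Plis, M. Järvisalo, F. Eberhardt, D. Danks, Causal discovery from subsampled time series data by constraint optimization, arXiv:1602.07970, 2016.

[13] V. Didelez, Graphical models for composable finite Markov processes, Scand. J. Stat. 34 (2007) 169–185.

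[14] W. Niemiro, Causal graphs, composable stochastic processes and conditional independence, Appl. Math. (Warsaw) 51 (2) (2024) 109–130.

[15] P. Boeken, J.M. Mooij, Dynamic structural causal models, arXiv:2406.01161, 2024.

[16] P. Boeken, J.M. Mooij, Causal graphs, Markov properties and do-calculus for stochastic differential equations, arXiv:2607.12140, 2026.

[17] T. Fritz, Beyond Bell's theorem: correlation scenarios, New J. Phys. 14 (2012) 103001.

[18] M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin, N. Brunner, Limits on correlations in networks for quantum and no-signaling resources, Phys. Rev. Lett. 123 (2019) 070403.
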